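\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Consistent monotone dynamics and dominated strategies: necessity of convexity and concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotonic dynamics that are defined for any number of strategies and are consistent, in that growth rates depend neither on labels nor on unused strategies. Such a dynamics eliminates strictly dominated pure strategies, in all games and against all opponents, if and only if it is convex monotonic. It eliminates mixed strategies strictly dominated by pure ones if and only if it is concave monotonic. Necessity was known for payoff functional dynamics. If growth rates are also smooth, with a positive derivative in own payoff, both failures occur in a single population, for open sets of symmetric two-player games and of initial conditions. When convex monotonicity fails, these sets can be chosen so that \emph{only} strictly dominated strategies survive.
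\end{abstract}

\section{Introduction}

If evolution is to stand in for rationality, it should at least remove strictly dominated strategies. For monotonic dynamics, under which better strategies grow faster, sufficient conditions for this are well understood (Akin, 1980; Nachbar, 1990; Samuelson and Zhang, 1992; Hofbauer and Weibull, 1996; Viossat, 2011, 2015). Convex monotonicity takes care of pure strategies dominated by mixed ones, and concave monotonicity of mixed strategies dominated by pure ones. The converses, due respectively to Hofbauer and Weibull (1996) and to Viossat (2011), concern payoff functional dynamics, where up to a common speed factor the growth rate of a strategy is a fixed function of its own payoff. This excludes common models of imitation, such as the Fermi rule.

We prove both converses without any functional form. We only ask that the dynamics ignore labels and unused strategies. Under a smoothness assumption we also obtain a stronger form of survival, which seems to be new even for payoff functional dynamics. Either dominated pure strategies die out in every game, or there is an open set of dominance solvable games in which, from an open set of initial conditions, every \emph{undominated} strategy dies out.

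Section \ref{sec:frame} describes the dynamics. Section \ref{sec:res} states the results and proves the one on arbitrary opponents. Section \ref{sec:single} constructs the single-population games. Section \ref{sec:other} treats examples and related dynamics, and section \ref{sec:disc} comments on the scope of the results. Two lemmas are proved in Appendices \ref{app:signal} and \ref{app:return}.

\section{Framework and classes of dynamics}\label{sec:frame}

A large population has $N$ pure strategies, whose frequencies form a point $\bx(t)$ of the simplex $S_N$. It faces an opponent with finitely many pure strategies, whose mixed strategy $\by(t)$ is locally Lipschitz in time. The vector of payoffs is $\bpi(t)=\bA\by(t)$, where $\bA$ is the payoff matrix. In the \emph{single-population} case, $\bA$ is the matrix of a symmetric two-player game and $\by(t)=\bx(t)$.

\medskip
\textbf{Dynamics} A dynamics specifies, for every $N\geq1$, a locally Lipschitz map $g:S_N\times\R^N\to\R^N$ of growth rates. Frequencies evolve according to
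\begin{equation}\label{eq:dyn}
\dot x_i=x_i\Big[g_i(\bx,\bpi)-\sum_k x_kg_k(\bx,\bpi)\Big].
\end{equation}
We call the dynamics \emph{consistent} if permuting the strategies permutes their growth rates, and if deleting a strategy of frequency zero leaves the growth rates of the other strategies unchanged. Examples are the payoff functional dynamics $g_i=f(\pi_i)$, the pairwise imitation dynamics $g_i=\sum_jx_j\psi(\pi_i,\pi_j)$, and any dynamics in which $g_i$ is a fixed function of $\pi_i$ and of the distribution of payoffs in the population.

\medskip
\textbf{Domination and elimination} Domination always means strict domination: $\bp\in S_N$ dominates $\bq\in S_N$ if $\bp\cdot\bA\by>\bq\cdot\bA\by$ for every $\by$. A solution \emph{eliminates} $\bq$ if $\min_{\{i:q_i>0\}}x_i(t)\to0$. We say that a dynamics \emph{always eliminates} a type of dominated strategy if it does so in every game, against every opponent's behaviour, and from every interior initial condition.

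\medskip
\textbf{Classes of dynamics} Consider the implication
\begin{equation}\label{eq:mon}
\bp\cdot\bpi>\bq\cdot\bpi\ \Longrightarrow\ \bp\cdot g(\bx,\bpi)>\bq\cdot g(\bx,\bpi),
\end{equation}
required for all $N$, $\bx$ and $\bpi$. The dynamics is \emph{monotonic} if it holds for pure $\bp$ and $\bq$, \emph{convex monotonic} if it holds for pure $\bq$ (Hofbauer and Weibull, 1996), \emph{concave monotonic} if it holds for pure $\bp$ (Viossat, 2011), and \emph{aggregate monotonic} if it holds for all $\bp$ and $\bq$ (Samuelson and Zhang, 1992).

A consistent monotonic dynamics is described by the growth rate of an unused strategy with payoff $u$:
\[
G(u;\bx,\bpi):=g_{N+1}\big((\bx,0),(\bpi,u)\big).
\]

\begin{lemma}\label{lem:G}
For a consistent monotonic dynamics, $G$ is strictly increasing in $u$, is unaffected by permuting strategies or adding unused ones, and satisfies $g_i(\bx,\bpi)=G(\pi_i;\bx,\bpi)$. The dynamics is convex (concave) monotonic if and only if every function $G(\cdot\,;\bx,\bpi)$ is convex (concave).
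\end{lemma}

\begin{proof}
If we add unused strategies with payoffs $u_1,u_2,\dots$, then by consistency the old growth rates do not change and the new ones are $G(u_1),G(u_2),\dots$. This gives the invariance of $G$. By monotonicity, $G$ is strictly increasing and $G(u)-g_i$ has the sign of $u-\pi_i$ for $u\neq\pi_i$. So $G(\pi_i)=g_i$ by continuity.

If $G$ is convex and $\bp\cdot\bpi>\pi_i$, then $\bp\cdot g\geq G(\bp\cdot\bpi)>g_i$. Conversely, apply convex monotonicity to three unused strategies with payoffs $u+\Delta$, $u-\Delta$, $u-\varepsilon$, and let $\varepsilon\downarrow0$. Then $G$ is midpoint convex, hence convex. The concave case is symmetric.
\end{proof}

Thus, if the dynamics is not convex monotonic, there are $m\geq1$, $\bx^*\in S_m$, $\bpi^*\in\R^m$, $u^*\in\R$ and $\Delta>0$ such that
\begin{equation}\label{eq:bad}
G(u^*+\Delta;\bx^*,\bpi^*)+G(u^*-\Delta;\bx^*,\bpi^*)-2G(u^*;\bx^*,\bpi^*)
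\end{equation}
is negative. If it is not concave monotonic, there are such data for which (\ref{eq:bad}) is positive.

\medskip
\noindent\emph{Definition.} A consistent monotonic dynamics is \emph{regular} if, for every $N$, the derivative $\partial_uG$ exists, is positive, and is locally Lipschitz in $(u,\bx,\bpi)$.

\section{Intuition and main results}\label{sec:res}

\textbf{Intuition.} Suppose that (\ref{eq:bad}) is negative. When the rest of the population is in the configuration $(\bx^*,\bpi^*)$, a steady payoff $u^*$ is better for growth than a payoff alternating between $u^*+\Delta$ and $u^*-\Delta$. Under a payoff functional dynamics this is true whatever the rest of the population does. In general it may be true only near $(\bx^*,\bpi^*)$, which need not be a rest point, and fluctuating payoffs may be rewarded everywhere else. So the population must be brought back to this configuration again and again, and the dominating strategies must fluctuate around the dominated one only during these visits.

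\begin{proposition}\label{prop:iff}
A consistent monotonic dynamics always eliminates
\begin{enumerate}
\item[(a)] dominated pure strategies if and only if it is convex monotonic;
\item[(b)] mixed strategies dominated by a pure strategy if and only if it is concave monotonic;
\item[(c)] dominated mixed strategies if and only if $G$ is affine in $u$, in which case (\ref{eq:dyn}) is the replicator dynamics times a positive speed factor.
\end{enumerate}
\end{proposition}

The ``if'' parts are known; see proposition 1 of Viossat (2011). For $g_i=f(\pi_i)$, the ``only if'' parts are in proposition 2 of that paper, part (a) being due to Hofbauer and Weibull (1996).

In proposition \ref{prop:iff} the visits are organized by the opponent. Our main result is that a population playing against itself can organize them.

\begin{proposition}\label{prop:single}
Consider a regular, consistent, monotonic dynamics in a single population.
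\begin{enumerate}
\item[(a)] If it is not convex monotonic, there are an integer $N$, a nonempty open set of $N\times N$ payoff matrices, a nonempty open set of interior initial conditions, and a set $D$ of pure strategies with the following properties. In each of these games, every strategy in $D$ is strictly dominated, and two rounds of deletion of strictly dominated strategies leave a single strategy. From each of these initial conditions,
\[
\liminf_{t\to+\infty}x_i(t)>0\quad(i\in D),\qquad x_i(t)\to0\ \text{exponentially}\quad(i\notin D).
\]
\item[(b)] If it is not concave monotonic, there are an integer $N$, a nonempty open set of $N\times N$ payoff matrices and a nonempty open set of interior initial conditions with the following properties. Some pure strategy strictly dominates the uniform mixture of two others. Its frequency goes to zero exponentially, and all other frequencies stay bounded away from zero.
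\end{enumerate}
\end{proposition}

Proposition \ref{prop:single} is proved in the next section.

\medskip
\begin{proof}[Proof of proposition \ref{prop:iff}]
We recall the usual argument for sufficiency. If $\bp$ dominates $\bq$ and (\ref{eq:mon}) applies, the derivative $(\bp-\bq)\cdot g$ of $\sum_i(p_i-q_i)\ln x_i$ has a positive lower bound by compactness. Hence $\sum_iq_i\ln x_i\to-\infty$. Necessity in (c) follows from (a), (b) and lemma \ref{lem:G}.

For necessity in (a) and (b), take data for which (\ref{eq:bad}) is nonzero. Let $\eta=1$ if it is negative and $\eta=-1$ if it is positive. Add three strategies $T,M,B$ to the $m$ given ones, and put
\[
H=\{\bpi\in\R^{m+3}:\eta(\pi_T+\pi_B-2\pi_M)>0\}.
\]
In a game whose columns lie in $H$, the uniform mixture of $T$ and $B$ dominates $M$ if $\eta=1$, and is dominated by $M$ if $\eta=-1$. We construct such a game and a solution that stays in a compact subset of the interior of the simplex.

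The vectors $\bpi^\pm=(\bpi^*,u^*\pm\Delta,u^*,u^*\mp\Delta)$ lie in the closure $\overline H$. By lemma \ref{lem:G} and continuity, there is an interior state $\hat\bx$ near $(\bx^*,0,0,0)$ such that $\hat g=g(\hat\bx,\bpi^+)+g(\hat\bx,\bpi^-)$ satisfies $\eta(\hat g_T-\hat g_M)<0$ and $\eta(\hat g_B-\hat g_M)<0$.

We claim that for each $\omega\neq0$ with $\sum_i\omega_i=0$, some $\bpi\in H$ has $\omega\cdot g(\hat\bx,\bpi)<0$. Otherwise $\omega\cdot g(\hat\bx,\cdot)\geq0$ on $\overline H$. Let $\be_i$ be the $i$th unit vector. Equal payoffs give equal growth rates, so $g(\hat\bx,\pm\be_i)$ is a constant vector plus a positive multiple of $\pm\be_i$. Thus $\pm\omega_i\geq0$ whenever $\pm\be_i\in\overline H$. It follows that $\omega_i=0$ for $i\leq m$, and that $\eta\omega_T$ and $\eta\omega_B$ are nonnegative and not both zero. But then
\[
\omega\cdot\hat g=\omega_T(\hat g_T-\hat g_M)+\omega_B(\hat g_B-\hat g_M)<0,
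\]
a contradiction.

Let $\zeta(\bx)$ be the orthogonal projection of $(\ln(x_i/\hat x_i))_i$ on the hyperplane $\sum_i\omega_i=0$. By the claim and compactness, there are $c,r>0$ and finitely many $\bpi^j\in H$ with the following property. For every unit vector $\omega$ of the hyperplane, some $j$ satisfies $\omega\cdot g(\bx,\bpi^j)\leq-2c$ for all $\bx$ with $|\zeta(\bx)|\leq r$. Take the $\bpi^j$ as the columns of the game. Since $\dot\zeta$ is the projection of $g$, it is bounded by some constant $C$. Choose $\theta\in(0,1)$ with $C\theta-2c(1-\theta)\leq-c$, and $\ell>0$ with $C\ell\leq r/4$ and $C^2\ell\leq cr/2$.

Divide time into periods of length $\ell$. At the start of each period the opponent picks the column associated with $\omega=\zeta/|\zeta|$, or any column if $\zeta=0$. He moves linearly to this column in time $\theta\ell$ and stays there until the period ends. This behaviour is Lipschitz. If a period starts at $\zeta_0$ with $|\zeta_0|\leq r/2$, then $|\zeta|\leq r$ throughout, and the final value $\zeta_1$ satisfies
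\[
|\zeta_1|\leq|\zeta_0|+r/4,\qquad |\zeta_1|^2\leq|\zeta_0|^2-2c\ell|\zeta_0|+C^2\ell^2 .
\]
Using the first bound if $|\zeta_0|\leq r/4$ and the second otherwise, we get $|\zeta_1|\leq r/2$. The solution starting at $\hat\bx$ therefore satisfies $|\zeta|\leq r$ forever, and eliminates nothing.
\end{proof}

\section{Survival in single-population dynamics}\label{sec:single}

The examples of Hofbauer and Weibull (1996) and Viossat (2011) use a Rock-Paper-Scissors cycle to make payoffs fluctuate. Such a cycle has no reason to pass near $(\bx^*,\bpi^*)$, so we proceed differently. We first find a time path of payoffs along which the dominating strategies lose ground. We then build an autonomous system that replays this path forever. Finally we realize this system with rare additional strategies in a matrix game.

Several ingredients are classical. The coordinates come from the equivalence between replicator and Lotka--Volterra equations (Hofbauer and Sigmund, 1998). Shaping a signal from translates of a single pulse is the idea of Wiener's (1932) Tauberian theorem. Approximating a memory by finitely many linear filters is standard in systems theory (e.g.\ Boyd and Chua, 1985). For the replicator dynamics, Andrade et al.\ (2021) use auxiliary strategies to imitate other dynamical systems.

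In this section and the appendices the dynamics is regular, consistent and monotonic. Cases (a) and (b) refer to proposition \ref{prop:single}. We fix data for which (\ref{eq:bad}) is negative in case (a) and positive in case (b).

\subsection{Signals and gaps}\label{sec:gaps}

We start with $n$ \emph{core} strategies, where $n=2m$ in case (a) and $n=m+2$ in case (b). An interior state $\bx=\bx(z)$ of $S_n$ is described by $z_i=\ln(x_i/x_1)$, so that $z$ ranges over the space $\{z\in\R^n:z_1=0\}$. We write payoffs as $\bpi=x_1a$ with $a\in\R^n$, and define
\begin{align*}
\sigma(z,a)&=x_1\,\partial_uG(x_1a_1;\bx,x_1a)>0,\\
\Gamma(u;z,a)&=\frac{G(x_1u;\bx,x_1a)-G(x_1a_1;\bx,x_1a)}{\sigma(z,a)} .
\end{align*}
We often omit the arguments $(z,a)$. In the time $\tau$ given by $d\tau=\sigma\,dt$, with derivatives denoted by a prime, (\ref{eq:dyn}) reads $z_i'=\Gamma(a_i)$.

The derivative $\partial_u\Gamma$ is a ratio of two values of $\partial_uG$. The simplex is compact and $z\mapsto\bx(z)$ is Lipschitz. Hence, when $(u,a)$ stays in a bounded set, and \emph{uniformly in $z$}, $\partial_u\Gamma$ is Lipschitz in $(u,z,a)$ and lies between two positive constants. Averaging it over the segment from $a_1$ to $u$ gives
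\begin{equation}\label{eq:L}
\Gamma(u;z,a)=(u-a_1)L(u;z,a),\qquad c\leq L\leq C,\qquad L(a_1;z,a)=1,
\end{equation}
with $L$ Lipschitz. Here and below, $c$ and $C$ are positive constants that may change from line to line. In particular, for bounded $a$ and $\tilde a$,
\begin{equation}\label{eq:lip}
|\Gamma(\tilde a_i;\tilde z,\tilde a)-\Gamma(a_i;z,a)|\leq C|\tilde a-a|+C|a|\,|\tilde z-z| .
\end{equation}

We now define functions $E(z,w,d)$, called \emph{gaps}. They will measure the growth of dominating strategies relative to dominated ones. The variable $d$ is real.

In case (a), $w=(a,h)$ with $h=(h^1,h^2)\in\R^2$. We introduce one more index, $0$, and put $a_0=a_1+d$. Let $h_j=h^1$ for $0\leq j\leq m$ and $h_j=h^2$ for $m<j\leq n$. The gaps are
\[
E_j^\pm=\Gamma(a_j\pm h_j)-\Gamma(a_j),\qquad 0\leq j\leq n.
\]
In case (b), $w=a$, and there is a single gap,
\[
E=\Gamma\Big(\frac{a_{n-1}+a_n}{2}\Big)-\frac{\Gamma(a_{n-1})+\Gamma(a_n)}{2}.
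\]
For bounded $(w,d)$ we have, uniformly in $z$,
\begin{equation}\label{eq:Ebound}
|E_j^\pm|\leq C|h|\ \text{ in case (a)},\qquad |E|\leq C|a|^2\ \text{ in case (b)}.
\end{equation}

A \emph{signal} is a bounded, continuous, integrable function $w(\tau)$ on $\R$. Its \emph{response} is the solution of $z_i'=\Gamma(a_i;z,a)$ with $z(-\infty)=0$. The response exists and is unique, because the right-hand side and its Lipschitz constant in $z$ are both bounded by the integrable function $C|a(\tau)|$. The signal is \emph{effective for $d$} if every gap $E(z(\tau),w(\tau),d)$ has a negative integral over $\R$.

Our signals will be produced from the outbreak of a strategy whose payoff decreases with its own past frequency. To describe this outbreak, let
\[
\Phi(s)=\int_0^s\Gamma(1-r;0,0)\,dr .
\]
As $\Gamma(\cdot\,;0,0)$ is strictly increasing and vanishes at $0$, the function $\Phi$ is strictly concave and has a unique positive zero $s^*$. Moreover $s^*>1$ and $\Phi'(0)>0>\Phi'(s^*)$. Let $S$ solve $S'=\Phi(S)$ with $S(0)=1/2$. It increases from $0$ to $s^*$. The \emph{pulse} $b=S'$ is positive and decays exponentially at $\pm\infty$.

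\begin{lemma}\label{lem:signal}
There is a Schwartz function $k$, with values in the space of the variable $w$, such that the convolution $w^\circ=k*b$ is effective for $d=1-s^*$.
\end{lemma}

The proof is in Appendix \ref{app:signal}.

\subsection{A system that repeats the signal}

Let $\nu$ be a large integer, $\gamma=\nu^{-2}$ and $P=\nu^3$. The signal will be played a time $\nu$ after the pulse, when the pulse is over and can no longer be disturbed. The core then returns to $z=0$ on the time scale $1/\gamma$. The next pulse comes after a time of order $P$.

Fix a continuous $\chi:\R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Put $k_\nu(\tau)=k(\tau-\nu)\chi((\tau-\nu)/\nu)$. This function is supported in $[0,2\nu]$, and $k_\nu(\cdot+\nu)\to k$ uniformly and in $L^1$. Let $\kappa_\nu$ equal $1$ on $[0,P]$, decrease linearly to $0$ on $[P,P+1]$, and vanish afterwards. Apply the Weierstrass theorem to $e^\tau(k_\nu,\kappa_\nu)(\tau)$, viewed as a continuous function of $e^{-\tau}\in[0,1]$. We obtain a finite set $\Lambda$ of positive integers and nonzero vectors $\bc_\alpha$ such that
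\begin{equation}\label{eq:weier}
\Big|\sum_{\alpha\in\Lambda}\bc_\alpha e^{-\alpha\tau}-(k_\nu,\kappa_\nu)(\tau)\Big|\leq P^{-3}e^{-\tau}\qquad(\tau\geq0).
\end{equation}

The state of our system is $Y=(z,v,\xi)$, with $v>0$ and $\xi\in\R^\Lambda$. It determines
\[
(\bar w,s)=\sum_{\alpha\in\Lambda}\bc_\alpha\xi_\alpha,\qquad a_i=\bar a_i+\gamma(1-e^{z_i})\quad(1\leq i\leq n),\qquad a_0=a_1+1-s.
\]
Here $\bar w=(\bar a,h)$ and $w=(a,h)$, the component $h$ being absent in case (b). The gaps become functions $E(z,w,1-s)$ of $Y$. The system is
\begin{equation}\label{eq:ideal}
z_i'=\Gamma(a_i;z,a),\qquad v'=v\,\Gamma(a_0;z,a),\qquad \xi_\alpha'=v-\alpha\xi_\alpha .
\end{equation}
Since distinct exponentials are linearly independent,
\[
\|\xi\|=\sup_{\tau\geq0}\ e^{\tau/P}\Big|\sum_{\alpha\in\Lambda}\bc_\alpha\xi_\alpha e^{-\alpha\tau}\Big|
\]
is a norm on $\R^\Lambda$. So the following set is compact and has nonempty interior:
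\[
\mathcal B=\{Y:\ |z|\leq1/\nu,\ \ P^{-3}\leq v\leq3P^{-3},\ \ \|\xi\|\leq P^{-2}\}.
\]

\begin{lemma}\label{lem:return}
Let $\nu$ be large enough. For every solution of (\ref{eq:ideal}) starting in $\mathcal B$, there is a later time at which it is in the interior of $\mathcal B$ and up to which every gap has a negative integral.
\end{lemma}

The proof is in Appendix \ref{app:return}. From now on we fix such a $\nu$.

\subsection{The game}

\begin{proof}[Proof of proposition \ref{prop:single}]
The game has \emph{residents} and \emph{challengers}. The residents are the core strategies $1,\dots,n$, a strategy $0$, and a strategy $[\alpha]$ for each $\alpha\in\Lambda$. Write $\bX$ for the state of the whole population. Given small positive parameters $\rho,\mu,\varepsilon$, define $Y=(z,v,\xi)$ by
\[
X_i=X_1e^{z_i}\quad(1\leq i\leq n),\qquad X_0=\mu X_1v,\qquad X_{[\alpha]}=\mu X_1(1+\rho\xi_\alpha).
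\]
The residents' payoffs are
\[
\pi_j=X_1a_j\quad(0\leq j\leq n),\qquad \pi_{[\alpha]}=X_1\big(a_1+\rho(v-\alpha\xi_\alpha)\big).
\]
In case (a), each resident $r$ has two challengers $r^+$ and $r^-$, with payoffs
\[
\pi_{r^\pm}=\pi_r\pm X_1h_r+\varepsilon,\qquad\text{where }h_{[\alpha]}:=h^1 .
\]
One distinguished challenger receives in addition $\varepsilon$ times the total frequency of the challengers. In case (b), there is one challenger, with payoff $(\pi_{n-1}+\pi_n)/2+\varepsilon$.

The quantities $X_1$, $X_1e^{z_i}$, $X_1v$ and $X_1\xi_\alpha$ are linear forms in the residents' frequencies. The $a_j$ and $h_j$ are affine in the $e^{z_i}$ and $\xi_\alpha$, and $\varepsilon=\varepsilon\sum_iX_i$. Hence all payoffs extend to linear forms on the whole simplex, and define a matrix $\bA$.

\emph{Domination.} In case (b), the challenger dominates the uniform mixture of $n-1$ and $n$. In case (a), let $D$ be the set of residents. Each $r\in D$ is dominated by the uniform mixture of $r^+$ and $r^-$. Against any challenger, residents earn $0$, the distinguished challenger earns $2\varepsilon$, and the other challengers earn $\varepsilon$. So only the distinguished challenger remains after two rounds of deletion. These conclusions rest on finitely many strict inequalities, and hold for all matrices near $\bA$.

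\emph{Approximation.} To each challenger we attach a ratio $Q$ and a gap $E$. In case (a), $Q=X_{r^\pm}/X_r$ and $E=E_r^\pm$, with $E_{[\alpha]}^\pm:=E_1^\pm$. In case (b), $Q$ is the challenger's frequency divided by $\sqrt{X_{n-1}X_n}$, and $E$ is the only gap. Together, $Y$ and these ratios are coordinates on the interior of the simplex.

Write (\ref{eq:ideal}) as $Y'=F(Y)$. Let $\mathcal K$ be a compact set of states $Y$, and let $\eta>0$. We claim that we can choose $\rho,\mu,\varepsilon$, a number $\bar Q>0$ and a neighbourhood of $\bA$ such that, for all games in this neighbourhood, (\ref{eq:dyn}) satisfies
\begin{equation}\label{eq:approx}
|\dot Y-\sigma F(Y)|\leq\eta,\qquad |\dot Q/Q-\sigma E(Y)|\leq\eta\quad\text{for each challenger},
\end{equation}
whenever $Y\in\mathcal K$ and all ratios are at most $\bar Q$.

Take $\rho$ so small that $1+\rho\xi_\alpha>0$ on $\mathcal K$. The quantities $\dot Y$ and $\dot Q/Q$ are expressed through differences of growth rates, so they extend continuously to the face where challengers are absent. On this face, fix $\rho$ and let $\mu,\varepsilon\to0$. Uniformly on $\mathcal K$, the core frequencies tend to $\bx=\bx(z)$, the other frequencies tend to $0$, and all payoffs converge. By lemma \ref{lem:G}, a strategy whose payoff tends to $x_1u$ has a growth rate tending to $G(x_1u;\bx,x_1a)$. Thus $\dot z$, $\dot v$, and $\dot Q/Q$ for all challengers other than the $[\alpha]^\pm$, tend to the values in (\ref{eq:approx}). For $[\alpha]^\pm$ the limit is $\sigma E_1^\pm+O(\rho)$. By (\ref{eq:L}), the limit of $\dot\xi_\alpha$ is
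\[
\frac{1+\rho\xi_\alpha}{\rho}\,\sigma\,\Gamma\big(a_1+\rho(v-\alpha\xi_\alpha)\big)=\sigma\,(v-\alpha\xi_\alpha)+O(\rho).
\]
Choosing first $\rho$, and then $\mu$ and $\varepsilon$, we obtain (\ref{eq:approx}) on this face with $\eta/2$ in place of $\eta$. Uniform continuity in $Y$, the ratios and the payoff matrix then proves the claim.

\emph{Iteration.} The equation $\dot Y=\sigma F(Y)$ is a time change of (\ref{eq:ideal}), and $\int\sigma E\,dt=\int E\,d\tau$. By lemma \ref{lem:return}, continuous dependence and compactness, there are finitely many compact sets $\mathcal B_l$ covering $\mathcal B$, times $t_l>0$, and $\delta>0$ with the following property. A solution of this equation starting in $\mathcal B_l$ exists on $[0,t_l]$, ends at distance at least $2\delta$ from the complement of $\mathcal B$, and has $\int_0^{t_l}\sigma E\,dt\leq-2\delta$ for every gap.

Let $\mathcal K$ be a compact neighbourhood of all these pieces of orbits, and apply the claim with a small $\eta\leq1$. Let $C$ bound every $|\sigma E|+1$ on $\mathcal K$, and put $Q_0=\bar Q\exp(-C\max_lt_l)$. Consider a solution of (\ref{eq:dyn}), in any of the games obtained, that starts with $Y\in\mathcal B_l$ and all ratios below $Q_0$. The functions $\sigma F$ and $\sigma E$ are Lipschitz on $\mathcal K$. So if $\eta$ is small enough, (\ref{eq:approx}) and Gronwall's lemma show that on $[0,t_l]$ the solution keeps $Y\in\mathcal K$ and all ratios below $\bar Q$, and that
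\[
Y(t_l)\in\mathcal B,\qquad Q(t_l)\leq e^{-\delta}Q(0)\quad\text{for each challenger.}
\]
The argument can be repeated indefinitely. Therefore $Y(t)\in\mathcal K$ for all $t\geq0$, and all ratios tend to $0$ exponentially. The challengers thus vanish exponentially, and the residents' frequencies stay bounded away from zero. This holds on the nonempty open set of interior initial conditions with $Y$ in the interior of $\mathcal B$ and all ratios below $Q_0$.
\end{proof}

\section{Examples and other dynamics}\label{sec:other}

\emph{Pairwise imitation.} Suppose that an agent meets another at random and copies her at a rate that depends on their payoff difference. This gives
\begin{equation}\label{eq:pair}
\dot x_i=x_i\sum_jx_jf(\pi_i-\pi_j)
\end{equation}
with $f$ odd (Hofbauer and Sigmund, 1998). Proportional imitation (Schlag, 1998) corresponds to a linear $f$, and the Fermi rule to $f(u)=\tanh(\lambda u)$ with $\lambda>0$.

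\begin{corollary}
Let $f$ be odd, strictly increasing, locally Lipschitz and not linear. Then (\ref{eq:pair}) fails to always eliminate dominated pure strategies, and fails to always eliminate mixed strategies dominated by pure ones. If $f$ is also $C^2$ with $f'>0$, both conclusions of proposition \ref{prop:single} hold. In particular, they hold for the Fermi rule, for every $\lambda>0$.
\end{corollary}

\begin{proof}
Here $G(u;\bx,\bpi)=\sum_jx_jf(u-\pi_j)$, which equals $f(u)$ when $\bpi=0$. An odd function that is convex or concave is linear. Now apply lemma \ref{lem:G} and propositions \ref{prop:iff} and \ref{prop:single}.
\end{proof}

\emph{Inconsistent dynamics.} Proposition \ref{prop:iff} is false without consistency. Use the replicator dynamics when $N\neq3$. When $N=3$, let $g_i=(\pi_i-\bar\pi)^5$ with $\bar\pi=(\pi_1+\pi_2+\pi_3)/3$. This dynamics is monotonic. It is neither convex nor concave monotonic, as one sees by comparing strategy $2$ with $(0.9,0,0.1)$ at $\bpi=\pm(3,2,-5)$.

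Yet it always eliminates dominated mixed strategies. On the plane $\bar\pi=0$, the projection of $g$ is the gradient of the strictly convex function $\sum_i\pi_i^6/6$. It is injective, odd and homogeneous, so it induces a homeomorphism of the circle of directions that maps half-circles to half-circles. Hence, given $\bp\neq\bq$, there is $\omega$ with $\sum_i\omega_i=0$ such that $\omega\cdot g$ always has the sign of $(\bp-\bq)\cdot\bpi$. Taking $\bpi=\be_i$ shows that $\omega_i$ has the sign of $p_i-q_i$. If $\bp$ dominates $\bq$, then $\sum_i\omega_i\ln x_i\to+\infty$. Since $\omega_i<0$ implies $q_i>0$, the strategy $\bq$ is eliminated.

\medskip
\emph{Dynamics that are not monotonic.} Other work has largely gone in this direction. Pure strategies dominated by pure ones may survive under innovative dynamics (Hofbauer and Sandholm, 2011), and under imitation biased towards rare or frequent strategies (Mertikopoulos and Viossat, 2022). Monotonicity rules this out, so those constructions do not apply here. Loginov (2019) studies a non-monotonic imitation dynamics under which a strategy dominated by a mixed one may survive. On the positive side, dominated strategies are eliminated by regularized reinforcement learning and by continuous Hessian dynamics (Mertikopoulos and Sandholm, 2016, 2018).

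\section{Discussion}\label{sec:disc}

Along interior solutions, convex monotonic dynamics eliminate all iteratively strictly dominated pure strategies (Hofbauer and Weibull, 1996; Viossat, 2011, Appendix A). Together with proposition \ref{prop:single}, this gives a characterization in terms of convergence. A regular, consistent, monotonic dynamics is convex monotonic if and only if, in every symmetric two-player game solvable by iterated strict dominance, all interior single-population solutions converge to the equilibrium. Viossat (2008) showed that monotonic dynamics may eliminate all strategies used in correlated equilibrium. In proposition \ref{prop:single}(a), the survivors are not even best replies to any belief.

The results have limits. The four-strategy examples of Hofbauer and Weibull (1996) and Viossat (2011) are much smaller than our games, whose size and payoffs depend on the dynamics and for which we give no bound. The set of initial conditions in proposition \ref{prop:single} is open but may be small. Finally, regularity is what lets the strategies $[\alpha]$ act as linear filters. Proposition \ref{prop:iff} does not need it, and we do not know whether proposition \ref{prop:single} does.

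\appendix

\section{Proof of lemma \ref{lem:signal}}\label{app:signal}

Throughout, $d=1-s^*$.

\subsection{An effective signal with compact support}

We construct a smooth, compactly supported, effective signal with integral zero, by concatenating pieces of two kinds.

A \emph{move} is a smooth bump of constant sign and height at most $1$ in one component $a_i$, $i\geq2$, all other components of $w$ being zero. It changes only $z_i$. By (\ref{eq:L}), the displacement has the sign of the bump and size at least $c\int|a_i|$. It also depends continuously on the height. So a long bump of suitable height produces any given displacement. In case (b) we always apply the same bump to $a_{n-1}$ and $a_n$, which displaces $z_{n-1}$ and $z_n$ equally. All gaps vanish during a move.

A \emph{visit} to $(\hat z,\hat a)$ starts at $z=\hat z$ and lasts a short time $4\ell$. The vector $a$ goes smoothly along a segment from $0$ to $\hat a$ in the first quarter, equals $\hat a$ in the middle half, and returns to $0$ in the last quarter. To this we add a bounded oscillation, specified below, proportional to a smooth function $\phi_\ell$ with values in $[-1,1]$. This function is supported in the middle half and has integral zero. Outside a set of measure $\ell^2$, it equals $1$ on the second quarter and $-1$ on the third. During a visit, $z=\hat z+O(\ell)$.

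\emph{Case (a).} Take interior states $\bx^1$ near $(0,\bx^*)$ and $\bx^2$ near $(\bx^*,0)$ in $S_{2m}$, and the payoff vectors
\[
\bpi^1=(u^*,\dots,u^*,\bpi^*),\qquad \bpi^2=(\bpi^*,u^*,\dots,u^*).
\]
For $\beta=1,2$, let $z^\beta$ be the coordinates of $\bx^\beta$, and put $a^\beta=\bpi^\beta/x_1^\beta$ and $\Delta^\beta=\Delta/x_1^\beta$. Say that $j$ is in block $1$ if $0\leq j\leq m$, and in block $2$ otherwise. For $j\geq1$ in block $\beta$ we have $x_1^\beta a_j^\beta=u^*$. For $j=0$ we have $x_1^1a_0^1=u^*+x_1^1d$, which is close to $u^*$ because $x_1^1$ is small. Since (\ref{eq:bad}) is negative, lemma \ref{lem:G} and continuity allow us to choose $\bx^1$ and $\bx^2$ so that, at $(z^\beta,a^\beta)$,
\begin{equation}\label{eq:second}
\Gamma(a_j^\beta+\Delta^\beta)+\Gamma(a_j^\beta-\Delta^\beta)-2\Gamma(a_j^\beta)<0\qquad\text{for all $j$ in block $\beta$.}
\end{equation}
For $\beta=1$ and then for $\beta=2$, move to $z^\beta$ and visit $(z^\beta,a^\beta)$, with $h^\beta=\Delta^\beta\phi_\ell$ and the other component of $h$ zero. For $j$ in block $\beta$, the integrals of $E_j^+$ and $E_j^-$ over this visit both equal $\ell$ times the left-hand side of (\ref{eq:second}), up to $O(\ell^2)$. The other gaps vanish. So the signal is effective for small $\ell$.

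\emph{Case (b).} Take an interior state $\hat\bx$ near $(\bx^*,0,0)$ with $\hat x_{n-1}=\hat x_n$. Let $\hat z$ be its coordinates, and $\hat a=(\bpi^*,u^*,u^*)/\hat x_1$. Move to $\hat z$ and visit $(\hat z,\hat a)$, adding $\phi_\ell\Delta/\hat x_1$ to $a_{n-1}$ and subtracting it from $a_n$. The gap vanishes where $\phi_\ell=0$. Since (\ref{eq:bad}) is positive, we can choose $\hat\bx$ so that the gap is negative at $\hat z$ when $\phi_\ell=\pm1$. Again the signal is effective for small $\ell$.

Finally, append a smooth bump in $a$ that makes $\int a=0$. In case (a) we keep $h=0$ during this bump, and $\int h=0$ already. In case (b) we can keep $a_{n-1}=a_n$, since these components have had equal integrals so far. No gap is affected. We have obtained an effective signal $w=W'$, with $W$ smooth and supported in a compact interval $I=[\tau_-,\tau_+]$.

\subsection{Approximation by a convolution with the pulse}

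As $b$ decays exponentially and $\int b>0$, its Fourier transform $\hat b$ is real analytic and not identically zero. Its real zeros form a discrete symmetric set $Z$. Smooth functions with compact support in $\R\setminus Z$ are dense in $L^2((1+\omega^2)^2d\omega)$. Taking real parts, we find a sequence of real functions $\tilde W$, with Fourier transforms of this kind, that converges to $W$ in the Sobolev space $H^2(\R)$. Put $\tilde w=\tilde W'$. Then $\tilde W\to W$ and $\tilde w\to w$, both uniformly and in $L^2$.

The Fourier transform of $\tilde w$, divided by $\hat b$, is smooth and compactly supported. Hence $\tilde w=k*b$ for a real Schwartz function $k$. It remains to show that the integrals of the gaps for $\tilde w$ converge to those for $w$.

Let $\tilde z$ and $z$ be the responses. By (\ref{eq:L}), $\tilde z_i'=\tilde a_i-\tilde a_1+O(|\tilde w|^2)$, so
\[
|\tilde z(\tau_-)|\leq C|\tilde W(\tau_-)|+C\int_{-\infty}^{\tau_-}|\tilde w|^2\to0 .
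\]
Since $z(\tau_-)=0$, it follows that $\tilde z\to z$ uniformly on $I$. So the integrals over $I$ converge.

Outside $I$ the gaps for $w$ vanish. In case (b), the integral over $\R\setminus I$ of the gap for $\tilde w$ tends to $0$ by (\ref{eq:Ebound}). In case (a),
\[
E_j^\pm=\pm\tilde h_j\Psi_j(\tilde z)+O(|\tilde w|^2),
\]
where $\Psi_0(z)=\partial_u\Gamma(d;z,0)$ and $\Psi_j=1$ for $j\geq1$. These functions are bounded and Lipschitz, and $|\tilde z'|\leq C|\tilde w|$. Integrating the first term by parts gives
\[
\Big|\int_{\R\setminus I}E_j^\pm\Big|\leq C\Big(|\tilde W(\tau_-)|+|\tilde W(\tau_+)|+\int_{\R\setminus I}\big(|\tilde W||\tilde w|+|\tilde w|^2\big)\Big)\to0 .
\]
Thus $\tilde w$ is effective far enough along the sequence. \rule{0.5em}{0.5em}

\section{Proof of lemma \ref{lem:return}}\label{app:return}

For each $\nu$, choose an arbitrary solution starting in $\mathcal B$. It suffices to show that these solutions have the required property for all large $\nu$. Below, constants do not depend on $\nu$, limits are taken as $\nu\to\infty$, and $\nu$ is assumed large.

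\medskip
\emph{Step 1: a priori bounds.} Let $\tau_0$ be the initial time and $V(\tau)=\int_{\tau_0}^\tau v$. Let $J$ be the largest interval starting at $\tau_0$ on which the solution exists and $V<s^*+1$. Solving the linear equations for $\xi$ gives
\begin{equation}\label{eq:rep}
(\bar w,s)(\tau)=\int_{\tau_0}^\tau(k_\nu,\kappa_\nu)(\tau-r)\,v(r)\,dr+R(\tau),
\end{equation}
where, by (\ref{eq:weier}) and the definition of $\mathcal B$,
\[
|R(\tau)|\leq P^{-2}e^{-(\tau-\tau_0)/P}+P^{-3}\int_{\tau_0}^\tau e^{-(\tau-r)}v(r)\,dr .
\]
Thus $\sup_J|R|\leq CP^{-2}$ and $\int_J|R|\leq C/P$. It follows that $|\bar w|$ and $|s|$ are at most $C$ on $J$, and that $\int_J|\bar w|\leq C$.

As long as $\gamma|1-e^{z_i}|\leq1$ for all $i$, the vector $a$ is bounded, and (\ref{eq:L}) gives $z_i'=L\cdot(\bar a_i-\bar a_1+\gamma(1-e^{z_i}))$. The last term pushes $z_i$ towards $0$, so $|z|\leq C/\nu+C\int_J|\bar w|\leq C$. Since $\gamma\to0$, the proviso never fails. Hence on $J$ we have $|z|\leq C$, $|w-\bar w|\leq C\gamma$, and
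\begin{align}
|z_i|'&\leq C|\bar w|-c\gamma|z_i|\quad\text{almost everywhere},\label{eq:z}\\
v'/v&=L\cdot(1-s),\qquad c\leq L\leq C.\label{eq:v}
\end{align}
In particular $|v'|\leq Cv=CV'$, so $v\leq C$. The solution cannot cease to exist while these bounds hold, and $J$ can end only if $V$ reaches $s^*+1$.

\medskip
\emph{Step 2: the pulse.} By (\ref{eq:rep}), $s\leq V+o(1)$. So $v'\geq cv$ as long as $V\leq1/2$, and $V$ reaches $1/2$. Translate time so that this happens at $\tau=0$. Then $v(\tau)\leq Ce^{c\tau}$ on $[\tau_0,0]$. As $v(\tau_0)\geq P^{-3}$, we get $|\tau_0|\leq C\ln\nu$. Also $\tau_0\to-\infty$, because $v(\tau_0)\to0$ and $v'\leq Cv$. Since $\kappa_\nu=1$ on $[0,P]$,
\begin{equation}\label{eq:sV}
s=V+o(1)\quad\text{uniformly on }J\cap[\tau_0,\tau_0+P].
\end{equation}

Fix $T>0$. For $\tau\leq T$, formula (\ref{eq:rep}) involves $k_\nu$ only on $[0,\nu/2]$, where it tends to $0$ uniformly and in $L^1$. So $\bar w\to0$ uniformly and in $L^1$ on $J\cap[\tau_0,T]$. By (\ref{eq:z}), $z$ and $a$ tend uniformly to $0$ there. Consequently $dv/dV=\Gamma(1-V;0,0)+o(1)$, and integration gives
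\[
V'=v=\Phi(V)+o(1)\quad\text{uniformly on }J\cap[\tau_0,T].
\]
As $V(0)=S(0)$ and $S<s^*$, we conclude that $T\in J$, and that $V\to S$ and $v\to b$ uniformly on $[-T,T]$.

Let $\delta=(s^*-1)/3$, and take $T$ with $S(T)>1+2\delta$. On $J\cap[T,\tau_0+P]$ we have $s\geq1+\delta$ by (\ref{eq:sV}). So $v'\leq-cv$ there, with $c$ independent of $T$. Fix $T$ so large that also $b(T)/c<1/2$. Then $V\leq s^*+1/2+o(1)$ on this interval. Hence $J$ contains $[\tau_0,\tau_0+P]$, and $v\leq Ce^{-c|\tau|}$ there.

Afterwards $v'\leq Cv$, and $|\tau_0|=o(P)$. So there is a constant $\theta>0$ such that $v$ remains exponentially small in $P$ until $\tau_1:=(1+\theta)P$. Therefore $\tau_1\in J$ and, with a smaller $c$,
\begin{equation}\label{eq:tail}
v(\tau)\leq Ce^{-c|\tau|}\quad\text{on }[\tau_0,\tau_1].
\end{equation}
By dominated convergence, $V(\tau_1)\to s^*$.

\medskip
\emph{Step 3: the return.} For $\tau\geq\tau_1$, formula (\ref{eq:rep}) involves, apart from $R$, only values of $v$ after time $\theta P-1$. By (\ref{eq:tail}), $s(\tau)\leq V(\tau)-V(\tau_1)+o(1)$. As long as $V(\tau)-V(\tau_1)\leq1/4$, we thus have $\tau\in J$ and $v'\geq cv$, which in turn gives $V(\tau)-V(\tau_1)\leq v(\tau)/c$. These inequalities therefore persist until $v$ reaches $2P^{-3}$, at a finite time $\tau_2>\tau_1$. Since $v(0)\to b(0)$ and $|v'/v|\leq C$, we have $\ln v(\tau_1)\geq-CP$, whence $\tau_2\leq CP$. Together with (\ref{eq:tail}), this yields
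\begin{equation}\label{eq:mass}
\int_\nu^{\tau_2}v\leq CP^{-3},\qquad v\,\mathbf 1_{[\tau_0,\tau_2]}\to b\ \text{ in }L^1(\R).
\end{equation}

We check that $Y(\tau_2)$ is interior to $\mathcal B$. By construction, $v(\tau_2)=2P^{-3}$. As $k_\nu$ is supported in $[0,2\nu]$, (\ref{eq:rep}) and (\ref{eq:mass}) give $\int_{3\nu}^{\tau_2}|\bar w|\leq C/P$. By (\ref{eq:z}), and because $\gamma P=\nu$,
\[
|z(\tau_2)|\leq Ce^{-c\gamma(P-3\nu)}+C/P<1/\nu .
\]
Next, for $\tau\geq0$,
\begin{align*}
\sum_\alpha\bc_\alpha\xi_\alpha(\tau_2)e^{-\alpha\tau}
={}&\sum_\alpha\bc_\alpha\xi_\alpha(\tau_0)e^{-\alpha(\tau+\tau_2-\tau_0)}\\
&+\int_{\tau_0}^{\tau_2}\sum_\alpha\bc_\alpha e^{-\alpha(\tau+\tau_2-r)}\,v(r)\,dr .
\end{align*}
The first term has norm at most $e^{-1}P^{-2}e^{-\tau/P}$, since $\tau_2-\tau_0\geq P$. In the integral, replacing the sum by $(k_\nu,\kappa_\nu)(\tau+\tau_2-r)$ costs at most $CP^{-3}e^{-\tau}$. The resulting integral vanishes for $\tau>P+1$. For other $\tau$ it involves only $r\geq\tau_2-P-1\geq\nu$, so it is at most $CP^{-3}$ by (\ref{eq:mass}). Therefore
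\[
\|\xi(\tau_2)\|\leq e^{-1}P^{-2}+CP^{-3}<P^{-2}.
\]

\medskip
\emph{Step 4: the gaps.} Let $z^\circ$ be the response to $w^\circ=k*b$. By (\ref{eq:rep}), (\ref{eq:mass}) and the convergence of $k_\nu(\cdot+\nu)$, the difference $\bar w-w^\circ(\cdot-\nu)$ tends to $0$ on $[\tau_0,\tau_2]$, uniformly and in $L^1$. As $\gamma\nu\to0$, the same holds for $w-w^\circ(\cdot-\nu)$ on $[\tau_0,2\nu]$. Both $z(\tau_0)$ and $z^\circ(\tau_0-\nu)$ tend to $0$, and $w^\circ$ is integrable. So (\ref{eq:lip}) and Gronwall's lemma show that $z-z^\circ(\cdot-\nu)\to0$ uniformly on $[\tau_0,2\nu]$. Moreover $s\to s^*$ uniformly on $[\nu/2,2\nu]$, by (\ref{eq:sV}) and (\ref{eq:mass}). Thus, for every gap and every fixed $T>0$,
\[
\int_{\nu-T}^{\nu+T}E(z,w,1-s)\,d\tau\ \to\ \int_{-T}^TE(z^\circ,w^\circ,1-s^*)\,d\tau .
\]
By (\ref{eq:Ebound}), $|E|\leq C(|\bar w|+\gamma^2)$ on $[\tau_0,\tau_2]$. The integral of $|E|$ over the rest of this interval is therefore at most
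\[
C\int_{|\tau|>T}|w^\circ|+C\gamma^2P+o(1),
\]
and $\gamma^2P=1/\nu$. Letting $\nu$ and then $T$ go to infinity, we obtain
\[
\int_{\tau_0}^{\tau_2}E(z,w,1-s)\,d\tau\ \to\ \int_\R E(z^\circ,w^\circ,1-s^*)\,d\tau .
\]
The limit is negative by lemma \ref{lem:signal}. As there are finitely many gaps, the time $\tau_2$ has the required properties for all large $\nu$. \rule{0.5em}{0.5em}

\end{document}
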